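# A Sharp Limited-Capacity Minimax Theorem for Non-Convex Games, or: How Large Must an Unexploitable Network Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many zero-sum games in machine learning are nonconcave-nonconvex in the parameters of two neural networks, yet concave-convex in the functions or distributions those networks represent. For bilinear payoffs, Gidel et al. (2021) showed that a single pair of networks of size $\tilde O(p^2/\epsilon^2)$ forms an approximate equilibrium against all opponents with $p$ parameters. We reduce the size to $\tilde O(p^{3/2}/\epsilon+p/\epsilon^2)$ against fully connected ReLU opponents of bounded depth and uniform hidden width. Either player may choose a function or a distribution. The payoff may be any Lipschitz concave-convex one, and the latent dimension is arbitrary. We also construct games that require size $\tilde\Omega(p^{3/2}/\epsilon)$, at any depth and with arbitrary real weights. The exponents of both $p$ and $\epsilon$ are therefore optimal for accuracies down to order $p^{-1/2}$.

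## 1 INTRODUCTION

Adversarial generative modeling and self-play both end with one trained network per player. Classical game theory says little about such a pair. The problem

$$\min_{\theta\in\Theta}\max_{w\in\Omega}\varphi(w,\theta)$$

is nonconcave-nonconvex (NC-NC), and its equilibria may exist only as distributions over parameters.

Gidel et al. (2021) proposed to ask instead for a pair of networks that no opponent of *limited capacity* can exploit. They proved that such a pair exists when the payoff is bilinear in the represented models. Their construction places $\tilde O(p/\epsilon^2)$ networks with $p$ parameters side by side, so its size is quadratic in $p$. This paper asks: *how large does an unexploitable network really have to be?*

Our main contribution is Theorem 1, which gives size $\tilde O(p^{3/2}/\epsilon+p/\epsilon^2)$. It has three consequences.

- **A better rate.** Up to logarithms, networks of size $P$ withstand opponents with $\min\{(\epsilon P)^{2/3},\epsilon^2P\}$ parameters. The earlier bound was $\epsilon\sqrt P$.
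- **A wider scope.** Bilinearity is not needed, and the latent variable may have any dimension, a case Gidel et al. left open. Their additive error of order $1/R$, where $R$ bounds the weights, disappears. So does the need to give the opponents a smaller weight bound.
- **Optimality.** Theorem 2 matches the leading term, and shows that the improvement is impossible without depth.

Proofs are collected in the appendix.

## 2 RELATED WORK

**Equilibria between neural networks.** The closest result is Theorem 1 of Gidel et al. (2021). For GANs, Arora et al. (2017) had obtained pure approximate equilibria of size $\tilde O(p^2/\epsilon^2)$ and left the quadratic blow-up as a problem. Zhang et al. (2018) use $O(p/\epsilon)$ generators, with a constant that measures non-convexity, so the total size remains quadratic. We know of no published subquadratic bound for the general theorem. Exact equilibria can fail to exist (Farnia and Ozdaglar, 2020). Patel and Vlatakis-Gkaragkounis (2025) treat the different question of gradient dynamics for overparametrized two-layer players.

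**Sparse strategies.** Sampling from an optimal mixed strategy goes back to Althöfer (1994) and Lipton and Young (1994). Farnia and Tse (2018) approximate the convex hull of a discriminator class by finite averages. Our Proposition 1 is this standard sampling argument.

**Storing weights in digits.** We use the bit extraction method of Bartlett et al. (1998, 2019). Vardi et al. (2022a) pack a whole layer into one number, and Vardi et al. (2022b) memorize data in blocks. Such constructions fail near the boundaries of a rounding grid. Lu et al. (2021) and Siegel (2023) repair this with medians of several copies of the approximant, whose number grows at least linearly with the dimension. That overhead would cancel our gain. We treat failures as erasures instead, borrowing from coded computation (Lee et al., 2018) and erasure-robust frames (Fickus and Mixon, 2012).

**Lower bounds.** We count sign patterns as in Bartlett et al. (1998, 2019). Using the Borsuk–Ulam theorem against a continuous bottleneck follows DeVore et al. (1989). See Kim et al. (2024) for another topological bound on network width.

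## 3 MOTIVATION: THE COST OF A CONVEX COMBINATION

**Example 1 (Logistic GAN).** Let $\mathrm s$ be the sigmoid and let $\beta\ge1$. A discriminator $f:[-1,1]^d\to\mathbb R$ plays against a distribution $q$, with samples clipped to the cube. The payoff is

$$\tilde\varphi(f,q)=\tfrac1{4\beta}\Big(\mathbb E_{\rm data}\log \mathrm s(\beta f(x))+\mathbb E_{q}\log \mathrm s(-\beta f(x))\Big).$$

This payoff is not bilinear, but it is concave in $f$ and affine in $q$. By Jensen's inequality, a player loses nothing by replacing a random network with the corresponding average of functions or mixture of distributions. What remains is to fit that convex combination into one network.

The two kinds of player pose different problems. A mixture runs only one component on each sample. An average depends on all of its components at once, and the opponent may choose the input on which an approximation is worst. Most of our work concerns averages.

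## 4 AN ASSUMPTION ON THE GAME

A *network* with $\Lambda$ layers is a map

$$x\mapsto b_\Lambda+W_\Lambda\,\sigma(\cdots\sigma(b_1+W_1x)),\qquad \sigma(t)=\max(t,0).$$

There are no skip connections. Its *size* is its number of nonzero weights and biases. This agrees with Gidel et al., who charge $Kp$ for $K$ parallel networks.

Each player has a fully connected *reference architecture* with between $2$ and $\ell$ layers and at most $p$ parameters, all in $[-R,R]$. Each player is of one of two types.

- **Function player.** Fix a norm $|\cdot|\le\|\cdot\|_1$ on $\mathbb R^{d_{out}}$ and put $\|f\|=\sup_x|f(x)|$. The models are the continuous maps $f:[-1,1]^{d_{in}}\to\mathbb R^{d_{out}}$ with $\|f\|\le2$, with distance $\|f-f'\|$. The parameter set is any nonempty set of reference parameters satisfying $\|f_w\|\le1$. We write $d=\max(d_{in},d_{out})$, and $n$ for the largest hidden width.
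- **Distribution player.** The models are the probability measures on $\mathbb R^{d_{out}}$, with the total variation distance. A network $g$ represents the law of $g(z)$, where $z$ is uniform on $[0,1]^{d_{in}}$ or standard Gaussian. The parameter set is the whole box.

Whatever their types, we denote the two reference models by $f_w$ ($w\in\Omega$) and $q_\theta$ ($\theta\in\Theta$).

**Assumption 1.** *We have $\varphi(w,\theta)=\tilde\varphi(f_w,q_\theta)$, where $\tilde\varphi$ is concave-convex and $1$-Lipschitz in each model. Moreover, $\varphi$ is $L$-Lipschitz in each argument for $\|\cdot\|_\infty$.*

A payoff that is $\tilde L$-Lipschitz in the models is handled by dividing both it and $\epsilon$ by $\tilde L$. Example 1 satisfies the assumption with $L\le(pR)^{O(\ell)}$.

Throughout, $R,L\ge1$ and $0<\epsilon\le1$. We set

$$B=\ell+\log_2(pRL/\epsilon),$$

and write $X\lesssim Y$ when $X\le B^CY$ for an absolute constant $C$.

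**Definition 1** (after Gidel et al.). *Two networks, with the reference input and output dimensions and with models $f^*$ and $q^*$, form a* limited-capacity $\epsilon$-equilibrium *if*

$$\sup_{w\in\Omega}\tilde\varphi(f_w,q^*)\le\inf_{\theta\in\Theta}\tilde\varphi(f^*,q_\theta)+\epsilon. \tag{1}$$

The next game shows that approximating convex combinations cannot be avoided.

**Example 2 (Imitation game).** Take $|\cdot|=\|\cdot\|_1$, the natural norm for a policy over $d_{out}$ actions. Let $\bar f$ be a convex combination of the $f_w$. The second player draws a pair $(x,y)$, whose coordinates are clipped to $[-1,1]$, and

$$\tilde\varphi(f,q)=\tfrac16\,\mathbb E_{(x,y)\sim q}\langle y,f(x)-\bar f(x)\rangle .$$

Assumption 1 holds with $L\le(pR)^{O(\ell)}$. The left side of (1) is at least $\tilde\varphi(\bar f,q^*)=0$. Constant generators produce every pair $(x,y)$, so the infimum on the right is $-\|f^*-\bar f\|/6$. Every limited-capacity $\epsilon$-equilibrium therefore satisfies

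$$\|f^*-\bar f\|\le6\epsilon. \tag{2}$$

## 5 A SHARP MINIMAX THEOREM

**Theorem 1 (Informal).** *Against opponents with $p$ parameters and uniform hidden width, every game satisfying Assumption 1 has a limited-capacity $\epsilon$-equilibrium of size $\lesssim p^{3/2}/\epsilon+p/\epsilon^2$.*

The proof has three steps. We find good mixed strategies in §5.1, realize their barycenters by single networks in §5.2, and combine the two in §5.3. The converse is in §5.4.

### 5.1 Mixed Strategies with Small Support

**Proposition 1.** *Under Assumption 1, there are a number $V$ and finitely supported distributions $\mu$ on $\Omega$ and $\nu$ on $\Theta$ such that*

$$\mathbb E_{w\sim\mu}\varphi(w,\theta)\ge V-\epsilon\quad\forall\theta\in\Theta,\qquad \mathbb E_{\theta\sim\nu}\varphi(w,\theta)\le V+\epsilon\quad\forall w\in\Omega .$$

*The strategy of a distribution player can be taken uniform on a list of $K\lesssim p/\epsilon^2$ vectors with coordinates in $\mathbb Z/M$, where $M=\lceil 3L/\epsilon\rceil$.*

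### 5.2 One Network for a Mixture or an Average

**Mixtures.** The network selects a component, reads its weights from a packed table, and runs it on hardware shared by all components.

**Proposition 2.** *Let $\theta_1,\dots,\theta_K$ be reference parameters with coordinates in $\mathbb Z/M$, where $\log(KM)\lesssim1$. Some network with weights and biases in $[-1,1]$ and size $\lesssim K+p\sqrt K$ represents a law within $\epsilon$ of $\frac1K\sum_kq_{\theta_k}$ in total variation.*

**Averages.** Here we sample components and split them into groups. Each group is evaluated in packed arithmetic by several workers that round on different grids. We show that fewer than $2d$ workers fail on any one input, so an erasure code rescues at least half of the groups. The sample is chosen so that *any* half of the groups gives a good estimate. Being able to discard the other groups is what yields the factor $1/\epsilon$.

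**Proposition 3.** *Let $\bar f$ be a convex combination of reference functions with $\|f_w\|\le1$. Some network $F$ with weights and biases in $[-1,1]$ satisfies $\|F-\bar f\|\le\epsilon$ and has size*

$$\lesssim \frac{d\sqrt{dn}}{\epsilon}+\frac{dn}{\epsilon^2}.$$

### 5.3 The Minimax Theorem for ReLU Players

**Theorem 1.** *Under Assumption 1, with either player of either type, there is a limited-capacity $\epsilon$-equilibrium whose weights and biases lie in $[-1,1]$. The network of a player has size*

$$\lesssim\ \frac{d\sqrt{dn}}{\epsilon}+\frac{dn}{\epsilon^2}\quad\text{(function player)},\qquad\quad \lesssim\ \frac{p^{3/2}}{\epsilon}+\frac{p}{\epsilon^2}\quad\text{(distribution player)}.$$

*In particular, if $dn\le p$ for each function player, both sizes are $\lesssim p^{3/2}/\epsilon+p/\epsilon^2$.*

The condition $dn\le p$ holds whenever the hidden layers have equal width. It also holds when the first hidden layer is the widest and $d_{out}\le d_{in}$. For arbitrary widths we have $d,n\le p$, so the size is always $\lesssim p^2/\epsilon^2$.

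### 5.4 A Matching Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds. Let $d\ge n\ge3$ be odd and let $d^{-1/2}\le\epsilon\le1/100$. There is an imitation game in which the function player has dimension $d$ and two hidden layers of width $n$, with $p=\Theta(dn)$ and $R,L\le p^{O(1)}$, that has this property. In every limited-capacity $\epsilon$-equilibrium, the size $S$ and the number of layers $\Lambda$ of the function player's network satisfy*

$$S\ge c\,\frac{d\sqrt p}{\epsilon\sqrt{\log p}}\qquad\text{and}\qquad S\Lambda\ge c\,\frac{dp}{\epsilon^2\log p}.$$

*The weights of this network may be arbitrary real numbers.*

The bound for function players in Theorem 1 is thus optimal in $d$, $n$ and $\epsilon$ simultaneously, up to logarithms, for $\sqrt{n/d}\le\epsilon\le1/100$. This is the range in which its first term dominates.

Taking $n=3$ gives the worst-case rate $\tilde\Theta(p^{3/2}/\epsilon)$. The second inequality then shows that networks of bounded depth need size $\tilde\Omega(p^2/\epsilon^2)$, the rate of Gidel et al.

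## 6 APPLICATIONS: COLONEL BLOTTO AND WIDE OPPONENTS

**Colonel Blotto.** Gidel et al. experiment with a differentiable Blotto game played by generators with a 16-dimensional Gaussian input. Their theorem does not cover this setting. Absorb the final softmax into the payoff. The payoff is then the expectation of a Lipschitz function with values in $[-\frac12,\frac12]$, so Assumption 1 holds and Theorem 1 applies.

**Wide opponents.** Suppose that a function player's reference architecture has at least two hidden layers, all of width $n\ge d$. Then $n\le\sqrt p$, and Theorem 1 gives size $\lesssim d\sqrt p/\epsilon^2$. Once $d\le\epsilon^2\sqrt p/B^C$, the equilibrium network has fewer nonzero parameters than the reference architecture.

## 7 DISCUSSION

For layered ReLU networks, the worst-case price of replacing a mixed strategy by a single network has exponent $3/2$ in the opponent's capacity and exponent $1$ in the inverse accuracy.

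The gain has costs. Our networks are deep and sparse, and their weights have many significant digits. Theorem 2 shows that the depth is unavoidable. We make no claim that training finds these networks.

For function players, our setting is narrower than that of Gidel et al. in three ways. We use ReLU, whereas they allow any activation. We measure $\epsilon$ against the Lipschitz constant of the payoff on bounded models, whereas they use its range. Finally, our network is only uniformly close to a convex combination, so it need not inherit a further constraint such as being $1$-Lipschitz.

The lower bound uses a vector-valued function player. It does not settle the rate for scalar functions, for distribution players, or for $\epsilon$ much smaller than $p^{-1/2}$.

# Supplementary Materials

## A Circuits and Elementary Operations

Call a number *moderate* if its absolute value is at most $2^{B^C}$ for an absolute constant $C$. Consider a network with at most $\ell$ layers and with moderate widths, weights and inputs. Since $\ell\le B$, its neuron values are moderate. So are its Lipschitz constants with respect to inputs and parameters.

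A *circuit* is a layered network with moderate weights and biases, in which some neurons may omit the ReLU. Carrying a number forward by one layer costs one weight, and we always count this cost. A circuit *emits* a value if that value appears at designated neurons of some layer. It need not be carried further.

Every circuit of size $S$ can be converted into a network of size $\lesssim S$ with weights and biases in $[-1,1]$. First replace each linear neuron $t$ by the pair $\sigma(t),\sigma(-t)$. If all coefficients are at most $2^b$, divide each affine map by $2^b$. Restore this factor by duplicating each neuron and applying $(h,h)\mapsto(h+h,h+h)$ a total of $b$ times. For the outputs, treat positive and negative parts separately. Only $O(S)$ neurons are not identically zero, so the size grows by a factor $O(b)\lesssim1$. It therefore suffices to build circuits.

On moderate ranges, each operation below has size and depth $\lesssim1$. We assume that $1/\delta$ and $1/\eta$ are moderate.

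1. **Clipping.** For $c\ge0$, the projection of $t$ onto $[-c,c]$ is $[t]_c=\sigma(t+c)-\sigma(t-c)-c$. Both $t$ and $c$ may be inputs. Absolute values and minima are also computed exactly.

2. **Distance to $\mathbb Z$.** Shift $t$ by an integer into $[0,2^b)$. Apply $t\mapsto|t-2^i|$ for $i=b-1,\dots,0$, and return $\min(t,1-t)$. Each fold preserves the distance to $\mathbb Z$.

3. **Floor and binary digits.** After the same shift, for $i=b-1,\dots,0$ put
$$\beta_i=\sigma\big((t-2^i)/\delta+1\big)-\sigma\big((t-2^i)/\delta\big)$$
and subtract $2^i\beta_i$ from $t$. If the fractional part of the input is at most $1-\delta$, the $\beta_i$ are exactly the digits of its integer part.

4. **Products.** Two numbers can be multiplied with error at most $\eta$. Indeed, on $[-1,1]^2$ a ReLU network with $O(\log(2/\eta))$ bounded weights does this (Yarotsky, 2017, Proposition 3). Rescale it, and replace its skip connections by carrying.

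5. **Stacks.** For a moderate $Q\ge8$ and a list $a$ of any length, put $\langle a\rangle=\sum_ia_iQ^{1-i}$. This expression is linear in $a$. If the $a_i$ are integers with $|a_i|\le Q/8$, then $|\langle a\rangle-a_1|\le\frac14$. Operation 3 therefore recovers $a_1=\lfloor\langle a\rangle+\frac14\rfloor$ exactly, and $Q(\langle a\rangle-a_1)$ is the stack of the remaining entries. We call this a *pop*.

## B Proofs of the Results of Section 5

### B.1 Proof of Proposition 1

Choose $1/M$-nets $\Omega_0\subset\Omega$ and $\Theta_0\subset\Theta$, each with at most $(3RM)^p$ points. For a distribution player, use the points of the box with coordinates in $\mathbb Z/M$. By von Neumann's theorem, the finite game on $\Omega_0\times\Theta_0$ has a value $V$ and optimal strategies $\mu,\nu$.

Suppose the first player is a distribution player. For fixed $\theta$, the values $\varphi(w,\theta)$ lie in an interval of length $1$. Draw $w_1,\dots,w_K$ independently from $\mu$. For each $\theta\in\Theta_0$, Hoeffding's inequality gives

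$$\mathbb P\Big(\tfrac1K\textstyle\sum_k\varphi(w_k,\theta)<V-\epsilon/3\Big)\le e^{-2K\epsilon^2/9}.$$

With $K=\lceil5p\ln(3RM)/\epsilon^2\rceil$, some sample avoids all these events. Replace $\mu$ by its empirical distribution. Treat the second player in the same way. Passing from the nets to $\Omega$ and $\Theta$ loses at most $L/M\le\epsilon/3$. ∎

### B.2 Proof of Proposition 2

Index the components by $0,\dots,K-1$.

**Selecting a component.** Let $N=\lceil8/\epsilon\rceil$. Let $\rho$ be the density of $z_1$, and let $\rho_N$ be its average over each interval $[i/N,(i+1)/N)$. The two laws are within $1/N$ in total variation. Indeed, they coincide in the uniform case, and $\int|\rho'|<1$ in the Gaussian case.

Suppose for now that $z_1\sim\rho_N$, and put

$$i=\lfloor Nz_1\rfloor,\qquad k=\lfloor K(Nz_1-i)\rfloor,\qquad v=K(Nz_1-i)-k .$$

These three variables are independent, and $k$ and $v$ are uniform. Hence $z'=((i+v)/N,z_2,z_3,\dots)$ is independent of $k$ and has the law of $z$.

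Use operation 3 with $\delta=\epsilon/8$. It computes $(k,z')$ correctly unless one of two uniform fractional parts exceeds $1-\delta$, or $z$ leaves a suitable moderate box. The probability of these failures is at most $\epsilon/2$. Outside them, we will output $g_{\theta_k}(z')$ exactly. Exchanging $\rho$ and $\rho_N$, once at the input and once in the target mixture, costs a further $2/N$. The total error is below $\epsilon$.

**Reading its weights.** Let $u=\min(p,\lceil\sqrt K\rceil)$. Split each integer vector $M\theta_j$ into at most $2p/u$ lists of length at most $u$, with stacks $S_{jc}$. Compute

$$S_{kc}=\sum_j\sigma(1-|k-j|)\,S_{jc}\qquad\text{for every }c.$$

This uses $O(Kp/u)$ weights. Pop all stacks in parallel, carrying $z'$ and the entries already popped. This takes $\lesssim u$ layers and $\lesssim pu$ weights.

**Running it.** Fix a moderate $2^b>MR$. For each parameter $\vartheta$ of $\theta_k$, extract the binary digits $\beta_t$ of $M\vartheta+2^b$. Let $H$ be a moderate bound on all inputs and neuron values. For every real $|h|\le H$,

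$$\vartheta h=\frac1M\Big(\sum_t2^t\,[h]_{H\beta_t}-2^bh\Big).$$

We can therefore evaluate $g_{\theta_k}(z')$ exactly, one layer at a time. This takes depth $\lesssim1$ and size $\lesssim p$, including the cost of carrying the digits.

The total size is $\lesssim Kp/u+pu\lesssim K+p\sqrt K$. ∎

### B.3 Evaluating a Network in the Presence of Erasures

We use the following restricted isometry theorem (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.31). There is an absolute constant $C_0$ with this property. Let $r\ge2$ be a power of two, let $s\le r$, and let $m\ge C_0s\ln^4r$. Form $H'$ from $m$ independent uniform rows of the $r\times r$ Walsh–Hadamard sign matrix. Then, with positive probability,

$$\tfrac m2\|v\|_2^2\le\|H'v\|_2^2\le\tfrac{3m}2\|v\|_2^2\quad\text{for all $s$-sparse }v .$$

**Lemma 1.** *For every $k\ge1$ there are $r=O(k\log^4(2k))$ and $G\in\mathbb R^{r\times k}$ with $G^\top G=I$ such that*

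$$\|G^\top DG\|_{\rm op}\le\tfrac12$$

*for every diagonal $D$ with entries in $[0,1]$ and trace at most $2k$. Both $G$ and $G^\top$ have circuits of size $O(r\log r)$ and depth $O(\log r)$.*

*Proof.* Take $s=2k$ and $m=\lceil C_0s\ln^4r\rceil$, where $r=O(k\log^4(2k))$ is a power of two with $r\ge\max(s,3m)$. The lower inequality shows that $H'$ has rank at least $2k$, so it contains $k$ distinct rows. Let $G^\top$ consist of these rows divided by $\sqrt r$. Then $G^\top G=I$.

The upper inequality gives $\|G^\top v\|_2^2\le\frac12\|v\|_2^2$ for $2k$-sparse $v$. This proves the claim when $D$ has entries in $\{0,1\}$. Every other admissible $D$ is a convex combination of those. The circuits are given by the fast Walsh–Hadamard transform. ∎

**Lemma 2.** *Let $\Phi=(\Phi_1,\dots,\Phi_T):[-H,H]^s\to(\mathbb R^k)^T$ be a network with at most $\ell$ layers and $N$ hidden neurons. Let $0<\eta\le1$. Suppose that $s,k,T,N,H,1/\eta$ and all parameters are moderate. There are $r\lesssim k$ and a moderate integer $M$, depending only on these bounds, with the following property.*

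*Fix shifts $\zeta_1,\dots,\zeta_r\in[0,1)$ and $\delta\in(0,1)$ with $1/\delta$ moderate. Call $j$* unsafe at $z$ *if $\operatorname{dist}(Mz_i+\zeta_j,\mathbb Z)<2\delta$ for some $i$. Then some circuit of size $\lesssim k(s+N+T)$ and depth $\lesssim N+T$, on input $z\in[-H,H]^s$, emits first a flag $\omega\in[0,1]$ and then moderate vectors $\hat y_1,\dots,\hat y_T$ in order, such that:*

*(a) if at most $k$ indices are unsafe at $z$, then $\omega=1$;*

*(b) if $\omega>0$, then $\|\hat y_t-\Phi_t(z)\|_2\le\eta$ for all $t$.*

*Proof.* Take $r$ and $G$ from Lemma 1. The circuit consists of $r$ parallel workers and a decoder.

The map $\Psi_j(z)=((G\Phi_t(z))_j)_{t\le T}$ is a network with the same hidden layers as $\Phi$. Round its parameters to $\mathbb Z/M$, obtaining $\Psi_j'$. For a large enough moderate $M$,

$$\|\Psi'_j(z')-\Psi_j(z)\|_\infty\le\frac{\eta}{4\sqrt r}\qquad\text{whenever }\|z'-z\|_\infty\le1/M. \tag{3}$$

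**The flag.** Compute

$$\gamma_j=\sigma\Big(1-\sum_{i\le s}\sigma\big(2-\operatorname{dist}(Mz_i+\zeta_j,\mathbb Z)/\delta\big)\Big),\qquad \omega=\sigma\Big(1-\sigma\Big(\sum_{j\le r}(1-\gamma_j)-k\Big)\Big).$$

We have $\gamma_j\in[0,1]$, and $\gamma_j=1$ unless $j$ is unsafe. This proves (a).

If $\gamma_j>0$, all the distances in its definition exceed $\delta$. Worker $j$ then computes $q_i=\lfloor Mz_i+\zeta_j\rfloor$ exactly, and $z'=q/M$ satisfies the condition in (3).

**The workers.** Suppose that $\gamma_j>0$. Multiply the values in layer $i$ of $\Psi'_j(q/M)$ by $M^{i+1}$. The result is a network with integer coefficients, run on the integer input $q$. All its values are moderate integers. Choose a moderate $Q$ at least eight times a uniform bound on them. Each of its affine maps satisfies

$$\langle Wh+b\rangle=\sum_ih_i\,\langle W_{\cdot i}\rangle+\langle b\rangle ,$$

where the packed column $\langle W_{\cdot i}\rangle$ is a single moderate weight.

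The worker forms the stack of the first layer with $s+1$ weights. It then pops the entries one at a time, applies $\sigma$ to each, multiplies by the corresponding packed column, and adds the result to a second register. After the packed bias is added, that register holds the stack of the next layer. After $N$ pops in total, the worker holds the stack of its $T$ outputs. It pops and rescales one output in each of $T$ rounds.

Only $O(1)$ numbers, including $\gamma_j$, are carried between pops. A worker therefore has size $\lesssim s+N+T$ and depth $\lesssim N+T$. When $\gamma_j=0$, we allow its outputs to be arbitrary.

**The decoder.** In round $t$, let $u_j$ be the output of worker $j$, and put $y=\Phi_t(z)$. Let $Y\ge1$ be a moderate uniform bound on $\|y\|_2$. Starting from $y^{0}=0$, iterate

$$y^{i+1}=y^i+G^\top v^i,\qquad v^i_j=\big[u_j-(Gy^i)_j\big]_{2Y\gamma_j}.$$

Emit the result after $\lceil\log_2(2Y/\eta)\rceil$ steps. Clipping keeps all iterates moderate, whatever the $u_j$ are.

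Suppose that $\omega>0$, so that $\sum_j(1-\gamma_j)<k+1\le2k$. Put $e^i=y-y^i$, and assume inductively that $\|e^i\|_2\le Y$.

If $\gamma_j>0$, then (3) gives $u_j=(Gy)_j+\xi_j$ with $|\xi_j|\le\eta/(4\sqrt r)$. The number being clipped has absolute value at most $2Y$. Hence

$$v_j^i=\lambda_j\big((Ge^i)_j+\xi_j\big)\quad\text{for some }\lambda_j\in[\gamma_j,1].$$

If $\gamma_j=0$, the same formula holds with $\lambda_j=\xi_j=0$. The matrix $D=\operatorname{diag}(1-\lambda_j)$ has trace at most $2k$, and

$$e^{i+1}=G^\top DG\,e^i-G^\top(I-D)\xi .$$

Lemma 1 gives $\|e^{i+1}\|_2\le\frac12\|e^i\|_2+\frac\eta4$. This closes the induction and proves (b).

One round has size $\lesssim r$ and depth $\lesssim1$. The stated totals follow. ∎

### B.4 Proof of Proposition 3

Set

$$T=\min\big\{d,\lceil\sqrt{dn}/\epsilon\rceil\big\},\qquad h=\Big\lceil \frac{B^{C_1}d}{T\epsilon^2}\Big\rceil,\qquad s=hn,$$

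where $C_1$ is a sufficiently large absolute constant. We build a circuit of size $\lesssim d(s+T)$. This suffices, because

$$d(s+T)\lesssim\frac{d^2n}{T\epsilon^2}+dT\lesssim\frac{d\sqrt{dn}}\epsilon+\frac{dn}{\epsilon^2}.$$

**Step 1: a sample that tolerates deletions.** Draw $Th$ functions independently according to the weights of $\bar f$. Split them into $T$ groups of size $h$, and let $y_a$ be the average of group $a$. We claim that some sample satisfies

$$\Big|\sum_{a\le T}\pi_a\big(y_a(x)-\bar f(x)\big)\Big|\le\frac{\epsilon T}4\qquad\text{for all }x\text{ and all }\pi\in[0,1]^T. \tag{4}$$

By convexity, it suffices to treat $\pi\in\{0,1\}^T$. The reference functions have moderate Lipschitz constants, so it suffices to prove the bound $\epsilon T/8$ on a grid of inputs whose log-cardinality is $\lesssim d$. The dual unit ball of $|\cdot|$ has a $\frac12$-net with at most $5^d$ points. It therefore suffices to prove the bound $\epsilon T/16$ for the inner product with each net point.

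Each such inner product is $1/h$ times a sum of at most $Th$ independent centered variables, each ranging over an interval of length $2$. By Hoeffding's inequality, the bound fails with probability at most $\exp(-\epsilon^2Th/512)$. Since $T\le d$, the logarithm of the number of events is $\lesssim d$, independently of $h$. A union bound proves the claim when $C_1$ is large.

**Step 2: streaming the first layers.** Let $z_a(x)=A_ax+b_a$ collect the first-layer pre-activations of group $a$. Pad with zeros so that $A_a$ is $s\times d$. Put $k=\min(s,d)$ and cut each $A_a$ into $k\times k$ tiles, padding again if necessary. There are at most $2\max(s,d)/k$ tile positions.

For each position, apply Lemma 2 to the linear map with $k$ inputs whose $a$-th output block is given by that tile of $A_a$. Use $\zeta_j=(j-1)/r$ and $\delta=1/(4r)$. An open arc of length $1/r$ in $\mathbb R/\mathbb Z$ contains at most one shift. Each input coordinate thus makes at most one index unsafe, and the flag is always $1$.

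Run these circuits in parallel. In each round, add the results along each row of tiles and add the bias. For any $\eta'\le1$ with $1/\eta'$ moderate, this yields a circuit that emits $\hat z_1,\dots,\hat z_T$ in order, with

$$\|\hat z_a-z_a(x)\|_\infty\le\eta'\qquad\text{for all }a\text{ and }x.$$

Its depth is $\lesssim T$. Since $T\le d$, its size is $\lesssim\max(s,d)(k+T)\lesssim d(s+T)$. We fix $\eta'$ in Step 4.

**Step 3: evaluating the groups.** The map $z_a\mapsto y_a$ is a network with at most $\ell$ layers and at most $\ell s$ hidden neurons. Put $k'=\lceil4d/T\rceil\le5d/T$, and pad its output into $T$ blocks of length $k'$.

Apply Lemma 2 with accuracy $\eta=\epsilon/(6d)$, taking $H$ to exceed every $\|z_a(x)\|_\infty$ by at least $1$. From now on, $r$ and $M$ refer to this application. They are the same for all groups. Attach the circuit of group $a$ at the layer where $\hat z_a$ is emitted, and let $\omega_a$ be its flag. Together these circuits have size $\lesssim Tk'(s+T)\lesssim d(s+T)$, and the total depth is $\lesssim s+T$.

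**Step 4: few workers fail on any input.** Choose the $W=Tr$ shifts of Step 3 independently and uniformly. Each map $Mz_a$ is $\lambda$-Lipschitz for $\|\cdot\|_\infty$, with $\lambda=MdR$. Use

$$\delta=\frac1{200\lambda W^2s^2}$$

in Step 3. Choose $\eta'\le\delta/M$ so small that changing $z_a$ by $\eta'$ changes each coordinate of $y_a$ by at most $\eta$. Both $1/\delta$ and $1/\eta'$ can be taken moderate.

Take a $\delta/\lambda$-net of the input cube with at most $(3\lambda/\delta)^d$ points. Let $x_0$ be a net point nearest to $x$. If a worker of group $a$ with shift $\zeta$ is unsafe at $\hat z_a$, then

$$\operatorname{dist}\big(Mz_{a,i}(x_0)+\zeta,\mathbb Z\big)<4\delta\quad\text{for some }i .$$

For fixed $x_0$, these events are independent across workers, and each has probability at most $8s\delta$. The probability that at least $2d$ of them occur at some net point is at most

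$$(3\lambda/\delta)^d(8Ws\delta)^{2d}=(192\lambda W^2s^2\delta)^d<1 .$$

Fix shifts for which this does not happen. On every input, fewer than $2d/k'\le T/2$ groups have more than $k'$ unsafe workers. By Lemma 2(a), $\sum_a\omega_a\ge T/2$.

**Step 5: averaging the surviving groups.** Compute

$$\pi_a=\min\Big(\frac T2,\sum_{b\le a}\omega_b\Big)-\min\Big(\frac T2,\sum_{b<a}\omega_b\Big).$$

Then $0\le\pi_a\le\omega_a$ and $\sum_a\pi_a=T/2$.

The group circuits have a common layout, so their flags appear in order. Hence $\pi_a$ is available $O(1)$ layers after $\omega_a$. Delay the outputs of group $a$ by that amount. As each output coordinate arrives, multiply it by $\pi_a$ with error at most $\eta/2$, and add $2/T$ times the product to an accumulator for that coordinate. Let $F(x)$ be the final content of the accumulators.

There are at most $dT$ products, and computing the $\pi_a$ costs $O(T^2)$ weights. The accumulators, flags and $\pi_a$ are $O(d)$ numbers, carried through $\lesssim s+T$ layers. This step therefore also has size $\lesssim d(s+T)$.

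If $\pi_a>0$, then $\omega_a>0$. By Lemma 2(b) and the choice of $\eta'$, the output of group $a$ is then within $2\eta$ of $y_a(x)$ in every coordinate. The products add a total error of at most $\eta$ per coordinate. Since $|\cdot|\le\|\cdot\|_1$,

$$\Big|F(x)-\frac2T\sum_a\pi_ay_a(x)\Big|\le3d\eta=\frac\epsilon2 .$$

By (4), the weighted average is within $\epsilon/2$ of $\bar f(x)$. ∎

### B.5 Proof of Theorem 1

Apply Proposition 1 with accuracy $\epsilon/4$, and put $\bar f=\mathbb E_\mu f_w$ and $\bar q=\mathbb E_\nu q_\theta$. According to each player's type, Proposition 2 or 3 gives networks whose models $f^*,q^*$ are within $\epsilon/4$ of $\bar f,\bar q$.

For a distribution player, the size is $\lesssim K+p\sqrt K\lesssim p/\epsilon^2+p^{3/2}/\epsilon$. For a function player, the size is that of Proposition 3. The resulting function has norm at most $2$, so it is a valid model.

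By the Lipschitz property and concavity, every $\theta\in\Theta$ satisfies

$$\tilde\varphi(f^*,q_\theta)\ge\tilde\varphi(\bar f,q_\theta)-\tfrac\epsilon4\ge\mathbb E_\mu\varphi(w,\theta)-\tfrac\epsilon4\ge V-\tfrac\epsilon2 .$$

By convexity, likewise, $\tilde\varphi(f_w,q^*)\le V+\epsilon/2$ for every $w\in\Omega$. This proves (1). ∎

### B.6 Proof of Theorem 2

Write $d=2m+1$ and $n=2k+1$. The hypotheses imply $d\ge10^4$. Let $J$ be the largest power of two not exceeding $(96\epsilon)^{-2}$. Then $1\le J\le m$.

**The games.** Inputs are $x=(u,v,t)\in[-1,1]^m\times[-1,1]^m\times[-1,1]$. Outputs lie in $\mathbb R^{2m}$, with the $\ell_1$ norm. Both players have two hidden layers of width $n$, the generator has a one-dimensional uniform input, and $R=2n$. Thus $p=\Theta(dn)$. Let $\Omega$ contain all reference parameters with $\|f_w\|\le1$.

For a sign matrix $a\in\{\pm1\}^{k\times m}$ with rows $a_1,\dots,a_k$, put $a_0=0$ and

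$$\Gamma_a(u,t)=\sum_{\nu=1}^k\Big(\sigma\big(4(kt-\nu)+2+\langle a_\nu-a_{\nu-1},u\rangle\big)-\sigma\big(4(kt-\nu)+2\big)\Big).$$

At $(e_i,\nu/k)$, the first $\nu$ terms telescope and the others vanish. Hence $\Gamma_a(e_i,\nu/k)=a_{\nu i}$. Also define

$$\psi(y)=1-\sigma(y+2)+2\sigma(y)-\sigma(y-2)=\min(|y|,2)-1 .$$

Then $|\psi|\le1$, and $\psi(\alpha+\beta)=\alpha\beta$ for $\alpha,\beta\in\{\pm1\}$.

For $b\le m$ and $j\le J$, the maps $x\mapsto u_be_b$ and $x\mapsto\psi(\Gamma_a(u,t)+v_j)\,e_{m+b}$ are reference functions of norm at most $1$. In the second map, the first hidden layer uses $2k$ neurons for $\Gamma_a$ and one for $v_j$.

Given a family $A=(a^{bj})_{b\le m,\,j\le J}$ of sign matrices, form the convex combination

$$\bar f_A(x)=\frac1{2m}\sum_{b\le m}\Big(u_be_b+\frac1J\sum_{j\le J}\psi\big(\Gamma_{a^{bj}}(u,t)+v_j\big)e_{m+b}\Big).$$

Consider its imitation game. By (2), an equilibrium network $F$ satisfies $\|F-\bar f_A\|\le6\epsilon$.

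**Step 1: every layer is wide.** Suppose that some layer of $F$, hidden or final, has only $\rho<m$ neurons with a nonzero incoming weight. Its other neurons are constant, so $F$ factors through a continuous map into $\mathbb R^\rho$.

Let $E\subset\mathbb R^m$ consist of the values at $1,\dots,m$ of the polynomials of degree at most $\rho$. It has dimension $\rho+1$, and each of its nonzero vectors has at most $\rho$ zero coordinates. By compactness, there is $\kappa>0$ such that the coordinatewise clipping $u(e)=[\kappa e]_1$ has at least $m-\rho$ coordinates equal to $\pm1$, for every unit vector $e\in E$.

The map $e\mapsto u(e)$ is odd and continuous. The Borsuk–Ulam theorem states that every continuous map $S^\rho\to\mathbb R^\rho$ identifies two antipodal points. Hence some $u=u(e)$ satisfies $F(u,0,0)=F(-u,0,0)$. Therefore

$$12\epsilon\ge\|\bar f_A(u,0,0)-\bar f_A(-u,0,0)\|_1\ge\frac{\|u\|_1}m\ge1-\frac\rho m .$$

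This forces $\rho\ge m/2$. Summing over the layers gives

$$S\ge m\Lambda/2. \tag{5}$$

**Step 2: the signs of $F$ must correlate with $A$.** Let $h_1,\dots,h_J$ be the rows of a $J\times J$ Hadamard sign matrix, padded with zeros to length $m$. Use the $kmJ$ test points $x_{\nu i\tau}=(e_i,h_\tau,\nu/k)$. At these points,

$$Z_{b\nu i\tau}:=2mJ\,\bar f_A(x_{\nu i\tau})_{m+b}=\sum_{j\le J}h_{\tau j}\,a^{bj}_{\nu i}.$$

Let $N=km^2$ be the number of triples $(b,\nu,i)$, and put $U=\sum|Z_{b\nu i\tau}|$. Orthogonality and Cauchy–Schwarz give $U\le NJ^{3/2}$.

Choose all signs in $A$ independently and uniformly. Each $Z$ has $\mathbb EZ^2=J$ and $\mathbb EZ^4\le3J^2$, so Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{J/3}$. Consequently,

$$\mathbb P\big(U\ge\tfrac12NJ^{3/2}\big)\ge\tfrac2{\sqrt3}-1>\tfrac17 . \tag{6}$$

Let $\varsigma_{b\nu i\tau}\in\{\pm1\}$ be the sign of $F(x_{\nu i\tau})_{m+b}$, with $\operatorname{sign}0=1$. All real $y,z$ satisfy $\operatorname{sign}(y)z\ge|z|-2|y-z|$. At each test point, the $\ell_1$ error of $2mJF$ is at most $12\epsilon mJ$. On the event in (6), every equilibrium network therefore satisfies

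$$\sum\varsigma_{b\nu i\tau}Z_{b\nu i\tau}\ge U-24\epsilon NJ^2\ge\tfrac14NJ^{3/2}. \tag{7}$$

For a fixed array $\varsigma$, the left side is a sum of independent signs whose squared coefficients add up to $NJ^2$. By Hoeffding's inequality, it reaches $\frac14NJ^{3/2}$ with probability at most $e^{-NJ/32}$.

**Step 3: counting sign arrays.** We use the following bound (Warren, 1968; Pollack and Roy, 1993). A family of $N'$ real polynomials of degree at most $\Lambda$ in $S$ variables has at most $(CN'\Lambda)^S$ sign patterns in $\{-,0,+\}^{N'}$.

Fix $S,\Lambda\le p^4$. After repeatedly deleting hidden neurons with no nonzero incoming weight or bias, at most $S$ hidden neurons remain. There are thus $p^{O(S)}$ choices for the widths and for the positions of the nonzero parameters. Fix one such choice.

Once the signs in all earlier layers are fixed at all test points, the pre-activations of the next layer at those points are $p^{O(1)}$ polynomials of degree at most $\Lambda$ in the parameters. Each layer therefore multiplies the number of patterns by at most $p^{O(S)}$. In total there are at most $p^{O(S\Lambda)}$ arrays $\varsigma$.

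Sum over $S$ and $\Lambda$. For a small absolute constant $c_1>0$, all networks with $1\le S\Lambda\le c_1NJ/\log p$ together produce at most $e^{NJ/64}$ arrays. The probability that any of these arrays reaches the bound in (7) is at most $e^{-NJ/64}<1/7$.

By (6), there is therefore a family $A$ for which every equilibrium network satisfies

$$S\Lambda>c_1\frac{NJ}{\log p}\ge c_2\,\frac{dp}{\epsilon^2\log p}.$$

Finally, (5) gives

$$S^2\ge\frac m2\,S\Lambda\ge c_3\,\frac{d^2p}{\epsilon^2\log p}.$$

These are the two claimed bounds. ∎
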